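# The number of inequalities needed for calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact set in $\mathbb R^n$ be given by a calm system of $m$ polynomial inequalities, at most $k\ge2$ of which are active at any one point. We ask how far the number of inequalities can be reduced if an error bound is to survive near the set. With $C^\infty$ functions, $k$ inequalities suffice for calmness. With polynomials, the worst-case number is the minimal length of a superimposed code, and so grows like $\log m$ for fixed $k$. For Hölder calmness of order $q$, where $\frac1{r+1}<q<\frac1r$ and $r$ is a positive integer, the worst-case number of polynomials over all $m$ and $n$ is exactly $\lceil 1/r\rceil+\lceil 2/r\rceil+\dots+\lceil k/r\rceil$. The worst cases already occur for convex bodies in $\mathbb R^k$.

**Key words.** calmness, Hölder error bounds, reduction of inequalities, polynomial descriptions, elementary symmetric functions, cover-free families.

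**Mathematics Subject Classification 2020.** 90C31, 49J53, 14P10, 52B11.

## 1 Introduction

Calmness depends on the functions by which a feasible set is written. Heerda and Kummer [10, Remark 2] showed that every calmness problem can be reduced to a single Lipschitzian inequality. Their linear test and their solution method, however, need finitely many $C^1$ inequalities, and their Example 4 shows that deleting a redundant inequality may destroy calmness. This raises a question: *how few differentiable inequalities can replace a calm system without loss of its error bound?*

Our model is a nonempty compact set $M\subset\mathbb R^n$, given near $M$ by

$$y_j(x)\ge0,\qquad j=1,\dots,m. \tag{1.1}$$

We write inequalities in this direction because they will be multiplied. The active set at $x$ is $I(x)=\{j\mid y_j(x)=0\}$. For a tuple $h=(h_1,\dots,h_N)$ of functions, put

$$\delta_h(x)=\max\{0,-h_1(x),\dots,-h_N(x)\}.$$

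By $e_p$ we denote the elementary symmetric function of degree $p$, and by $B$ the closed Euclidean unit ball. The word *analytic* means real analytic on all of $\mathbb R^n$.

**Definition 1.** Let $0<q\le1$. A tuple $h$ of continuous functions is a *description of $M$ of order $q$* if all $h_\nu$ are nonnegative on $M$ and, for some $L>0$,

$$\operatorname{dist}(x,M)\le L\,\delta_h(x)^q\qquad\text{for all $x$ in a neighborhood of } M. \tag{1.2}$$

For $q=1$ we speak of a *calm description*. A description has *overlap at most $k$* if no more than $k$ of its functions vanish at any one point of $M$. ◇

**Remark 1.**

(i) By compactness, Definition 1 says that $M$ is the solution set of $h\ge0$ in some neighborhood $U$ of $M$, and that $S(p)=\{x\in U\mid h(x)\ge-p\}$ is (Hölder) calm of order $q$ at $(0,x^0)$ for each $x^0\in M$.

(ii) The system $h\ge0$ may have further solutions far from $M$. For polynomial systems, one additional polynomial removes them, cf. [2, Proposition 2.5 and Remark 2.6].

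(iii) If (1.1) is of class $C^1$ and the active gradients are linearly independent at all points of $M$ (LICQ), then it is a calm description [17] of overlap at most $n$. ◇

Let (1.1) be a calm polynomial description of overlap at most $k$, where $2\le k\le m$. For integers $r\ge1$ put

$$N_r(k)=\sum_{s=1}^k\Big\lceil\frac sr\Big\rceil=k+(k-r)+(k-2r)+\cdots, \tag{1.3}$$

where the last sum runs over its positive terms. We shall determine the following worst-case numbers of inequalities. In the last row the worst case is taken over all $m$.

| new functions | order | number of inequalities |
|---|---|---|
| $C^\infty$ | $q=1$ | $k$ (Theorem 3.1) |
| polynomials | $q=1$ | a coding number $c(k,m)$, of order $\log m$ for fixed $k$ (Theorem 3.2) |
| polynomials | $\frac1{r+1}<q<\frac1r$ | $N_r(k)$ (Theorem 4.4) |

The last row is the main result. As $q$ increases to 1, the number climbs in steps from $k$ to $k(k+1)/2$. At $q=1$ it ceases to be bounded in terms of $k$. At the jump points $q=1/r$, $2\le r\le k$, we only show that it lies between the two adjacent steps.

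Without an error bound, the counting problem is classical. By the theorem of Bröcker and Scheiderer [6, 18], $n(n+1)/2$ polynomials describe every basic closed semialgebraic set in $\mathbb R^n$. For polytopes the bound was lowered in [9, 5, 3], and finally to $n$ by Averkov and Bröcker [2]. Closest to our work is their Theorem 1.1: for overlap at most $k$, a compact basic closed set can be described by $k+1$ polynomials, and $k$ elementary symmetric functions of the constraints describe it near $M$. These results do not address the order in (1.2). Conversely, the work on Hölder error bounds, e.g. [13, 14], estimates the order for a given system, and [4] obtains regularity by perturbing the set. To our knowledge, the trade-off between number and order has not been studied.

Section 2 explains the mechanism by two examples. Section 3 treats calm descriptions and Section 4 the orders below 1.

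## 2 Comments on sums and products of constraints

The construction of [2] loses calmness even in the simplest case.

**Example 1.** The quadrant $y_1,y_2\ge0$ is also given by $y_1+y_2\ge0$, $y_1y_2\ge0$. At $(-\tau,\tau)$ the distance to the quadrant is $\tau$, while the violation is $\tau^2$. So the order near the corner is at most $1/2$. ◇

One more polynomial repairs nearly all of this loss.

**Example 2.** For an even number $E\ge2$, consider near the origin

$$y_1y_2\ge0,\qquad y_1+y_2^E\ge0,\qquad y_2+y_1^E\ge0 .$$

Let $y_1=-\delta\le y_2$ with small $\delta>0$. If $y_2^E\le\delta/2$, the second inequality is violated by at least $\delta/2$. Otherwise $y_2>(\delta/2)^{1/E}$, and the first is violated by at least $\delta(\delta/2)^{1/E}$. By symmetry, the error bound holds with order $E/(E+1)$. ◇

The last two polynomials in Example 2 do not vanish on a side of the quadrant. This matters for sets with many corners. A polynomial that vanishes on a piece of a side vanishes on its whole algebraic continuation, so it cannot be assigned to different sides independently at different corners. Smooth functions have no such rigidity.

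We shall repeatedly use one consequence of compactness. If (1.1) has overlap at most $k$, there are a compact neighborhood $U$ of $M$ and $\kappa\in(0,1)$ such that

$$\text{at each } x\in U,\ \text{at most $k$ of the numbers } y_j(x) \text{ are smaller than }\kappa. \tag{2.1}$$

Indeed, if $m>k$, the $(k+1)$-st smallest of these numbers is continuous in $x$ and positive on $M$.

## 3 Calm descriptions

### 3.1 Smooth functions

The next construction lays intervals end to end and picks them by equally spaced points, as in systematic sampling [15].

**Theorem 3.1.** *Let (1.1) be a calm description of class $C^p$, $1\le p\le\infty$, with overlap at most $k$. Then $M$ has a calm description $h$ by $k$ functions of class $C^p$, and $\delta_h=\delta_y$ near $M$. If some $v\in M$ has $k$ linearly independent active gradients, then $M$ has no calm $C^1$ description with fewer functions.* ◇

*Proof.* Put $\gamma=\frac1{2(k+1)}$. Choose smooth functions $\chi,\theta:\mathbb R\to[0,1]$ with

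- $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[\kappa,\infty)$;
- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[\gamma,\infty)$.

Let $w_0=0$ and $w_j=\chi(y_1)+\dots+\chi(y_j)$. With $\xi_\nu=\nu k/(k+1)$ define

$$h_\nu=\sum_{j=1}^m\theta(\xi_\nu-w_{j-1})\,\theta(w_j-\xi_\nu)\,y_j,\qquad\nu=1,\dots,k .$$

At any point, at most one coefficient in this sum is nonzero. Hence $h_\nu\ge0$ on $M$ and $\delta_h\le\delta_y$.

Let $x\in U$ and $y_j(x)<0$. By (2.1), $[w_{j-1},w_j]$ is an interval of length 1 in $[0,k]$. Its subinterval $[w_{j-1}+\gamma,w_j-\gamma]$ has length $k/(k+1)$, so it contains some $\xi_\nu$. Then $h_\nu(x)=y_j(x)$. Thus $\delta_h=\delta_y$ on $U$.

Finally, let $h$ be a calm $C^1$ description with fewer than $k$ functions. There is $u\in\ker Dh(v)$ with $Dy_j(v)u<0$ for some $j\in I(v)$. Then $\delta_h(v+\tau u)=o(\tau)$, whereas $\operatorname{dist}(v+\tau u,M)\ge c\tau$ for some $c>0$ and small $\tau>0$. This contradicts (1.2). □

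### 3.2 Neighborly systems

Our lower bounds for polynomials come from systems in which any $k$ constraints meet. Let $\mathcal A$ be either the class of polynomials or the class of analytic functions, and put $V_J=\{x\mid y_j(x)=0\ \forall j\in J\}$.

**Definition 2.** A set $M$ is *$(k,m)$-neighborly for $\mathcal A$* if it has a calm polynomial description whose functions include $y_1,\dots,y_m$ with the following properties.

(a) For each $J\subset\{1,\dots,m\}$ with $|J|=k$ there is $v_J\in M$ at which exactly the constraints in $J$ are active, and their gradients are linearly independent.

(b) Let $J\subset J'$ with $0<|J|<|J'|=k$. If a function in $\mathcal A$ vanishes on $V_J$ near $v_{J'}$, then it vanishes on all of $V_J$. ◇

Near $v_J$, the functions $y_j$, $j\in J$, are part of an analytic coordinate system. In these coordinates $M$ is given by $y_j\ge0$, $j\in J$.

**Example 3.** For $m\ge k\ge2$ there is a convex body in $\mathbb R^k$, described with LICQ by exactly $m$ polynomials, which is $(k,m)$-neighborly for polynomials.

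Choose distinct points $v_J$ on the unit sphere. By interpolation, choose polynomials $f_j$ such that $f_j(v_J)=0$ for $j\in J$, $f_j(v_J)=1$ for $j\notin J$, and the gradients $Df_j(v_J)$, $j\in J$, are independent. Put

$$y_j=1-\|x\|^2+\varepsilon f_j,\qquad M=\{x\in2B\mid y(x)\ge0\}.$$

For small $\varepsilon>0$, each $y_j$ has a negative definite Hessian on $2B$, is positive at 0 and is negative on the boundary of $2B$. Property (a) holds for small $\varepsilon>0$ too, since the determinant of the active gradients at $v_J$ is a nonzero polynomial in $\varepsilon$.

These properties survive a small perturbation of the $y_j$ within the polynomials of a fixed large degree, after moving the $v_J$ slightly. By Bertini's theorem [11], a generic perturbation has two more properties: the gradients of the $y_j$ vanishing at any point are independent, and fewer than $k$ of the $y_j$ define an irreducible variety in $\mathbb C^k$. The first gives LICQ. The second gives (b), because a real neighborhood of a nonsingular real point is Zariski dense in such a variety. ◇

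**Example 4.** For analytic functions, let $m\ge k\ge2$ and let $a^1,\dots,a^m$ be the standard basis of $\mathbb R^m$. Take

$$y_j=\|x-a^j\|^2-\rho^2,\qquad 1-\tfrac1k<\rho^2<1-\tfrac1{k+1},$$

together with the constraint $9-\|x\|^2\ge0$.

Any $t$ of the points $a^j$ have squared circumradius $1-1/t$. Hence $V_J$ is empty for $|J|>k$, and it is a transversal intersection and a sphere of dimension $m-|J|$ for $|J|\le k$. The outer sphere meets none of the others. So LICQ holds, the overlap is $k$, and (b) follows from the identity theorem. For (a), move from the barycenter of the $a^j$, $j\in J$, in direction $-(1,\dots,1)$ until $V_J$ is reached. There $y_l=2/k$ for $l\notin J$. ◇

### 3.3 Polynomials and cover-free families

Let $c(k,m)$ be the least $N$ for which there are sets $S_1,\dots,S_N\subset\{1,\dots,m\}$ such that

$$\text{whenever } |J|=k \text{ and } j\in J,\ \text{ some }\nu\text{ satisfies } S_\nu\cap J=\{j\}. \tag{3.1}$$

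Equivalently, none of the sets $\{\nu\mid j\in S_\nu\}$ is covered by $k-1$ others. Thus $c(k,m)$ is the minimal length of a superimposed code [12]. For $2\le k\le m$ one has the standard bounds

$$\log_2m\le c(k,m)\le\lceil3k^2\ln m\rceil. \tag{3.2}$$

The first holds because the sets $\{\nu\mid j\in S_\nu\}$ are distinct. For the second, put each index into each $S_\nu$ independently with probability $1/k$. Each of the at most $m^k$ requirements in (3.1) then fails with probability less than $\exp(-N/(3k))$. Finer bounds can be found in [7].

**Theorem 3.2.** *Let $2\le k\le m$.*

*(i) If (1.1) is a calm description of overlap at most $k$, then $c(k,m)$ suitable products of the $y_j$ form a calm description of $M$.*

*(ii) If $M$ is $(k,m)$-neighborly for $\mathcal A$, then every calm description of $M$ in $\mathcal A$ has at least $c(k,m)$ functions.* ◇

By Example 3, $c(k,m)$ is therefore the exact worst-case number for polynomials.

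*Proof.* (i) Put $h_\nu=\prod_{j\in S_\nu}y_j$ with sets as in (3.1). Given $x^0\in M$, extend $I(x^0)$ to a set $J$ of size $k$. For each $j\in I(x^0)$, some $h_\nu$ equals $y_j$ times a factor that is positive at $x^0$. So $\delta_h\ge c\,\delta_y$ near $x^0$ for some $c>0$, and compactness gives (1.2).

(ii) Given a calm description $h$ in $\mathcal A$, let $S_\nu$ be the set of all $j$ such that $h_\nu$ vanishes on $V_{\{j\}}$. Fix $J$ with $|J|=k$ and $j\in J$, and use the coordinates near $v_J$.

By (b), a function $h_\nu$ with $j\notin S_\nu$ has a nowhere dense zero set in $V_{\{j\}}$ near $v_J$. So there are points $x\in M$, arbitrarily close to $v_J$, at which only $y_j$ is active and all these functions are positive.

Starting from such an $x$, decrease the coordinate $y_j$ to $-\tau$. The distance to $M$ is then at least $c\tau$, with $c>0$ independent of $x$. As $\tau\downarrow0$, (1.2) yields an index $\nu$ with $j\in S_\nu$ and $\partial h_\nu/\partial y_j(x)\ge c/L$. Letting $x\to v_J$, we obtain some $\nu$ with

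$$j\in S_\nu\qquad\text{and}\qquad\frac{\partial h_\nu}{\partial y_j}(v_J)>0 .$$

If $S_\nu$ contained another index of $J$, then $h_\nu$ would vanish on the $y_j$-axis through $v_J$, which is impossible. Hence (3.1) holds. □

## 4 Hölder calm descriptions by polynomials

### 4.1 Levels of vanishing and the lower bound

The following proof sorts the functions by the least codimension of the faces on which they vanish. Its parity step is the usual fan argument for the orthant, cf. [1, Chapter VI].

**Theorem 4.1.** *For $k\ge2$ and $r\ge1$ there is $m_0$ with the following property. If $m\ge m_0$ and $M$ is $(k,m)$-neighborly for $\mathcal A$, then every description of $M$ in $\mathcal A$ of order $q>\frac1{r+1}$ has at least $N_r(k)$ functions.* ◇

*Proof.* Suppose $h$ is such a description with $N<N_r(k)$ functions. Color each $J$ with $0<|J|<k$ by the set of all $\nu$ such that $h_\nu$ vanishes on $V_J$. The number of colors is bounded in terms of $k$ and $r$. By Ramsey's theorem, applied for each size of $J$, a large $m$ guarantees a set $J_0$ of size $k$ whose proper subsets of equal size have equal color.

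Let $J_0=\{1,\dots,k\}$ and work in a small coordinate neighborhood of $v=v_{J_0}$. By (b), whether $h_\nu$ vanishes on $V_J$ near $v$, for $\emptyset\ne J\subset J_0$, depends only on $|J|$. Call the least size for which it vanishes the *level* of $h_\nu$, and let the level be $\infty$ if there is none. We claim that, for $t=1,\dots,k$,

$$\text{at least $t$ of the functions have a level $s$ with } t-r<s\le t. \tag{4.1}$$

Taking $t=k,k-r,k-2r,\dots$ then gives $N\ge N_r(k)$, a contradiction.

Fix $t$. Choose $\bar x\in V_{\{1,\dots,t\}}$ near $v$ such that $y_{t+1},\dots,y_k$ are positive at $\bar x$ and no function of level greater than $t$ vanishes there. Since $\bar x\in M$, these functions are positive at $\bar x$. Let $u=(y_1,\dots,y_t)$ vary and keep the other coordinates of $\bar x$ fixed. Then $h_\nu$ becomes an analytic germ $p_\nu(u)$ at $0\in\mathbb R^t$, which is nonnegative for $u\ge0$.

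If $h_\nu$ has level $s\le t$, then $p_\nu$ vanishes on all coordinate subspaces of codimension $s$. Hence each monomial of $p_\nu$ involves at least $t-s+1$ variables. In particular,

$$p_\nu(u)=O(\|u\|^{r+1})\qquad\text{if } s\le t-r .$$

Let $Q$ be the set of all $\nu$ such that $p_\nu$ vanishes at 0 to an order between 1 and $r$. For $\nu\in Q$, the level satisfies $t-r<s\le t$. It remains to show $|Q|\ge t$.

For $\nu\in Q$, let $f_\nu$ be the nonzero homogeneous part of lowest degree of $p_\nu$, and let $c_\nu u^{\alpha_\nu}$ be its lexicographically leading term. Choose $u^0$ with $u^0_1\gg\dots\gg u^0_t>0$ such that, in each $f_\nu(u^0)$, this term exceeds in absolute value the sum of the absolute values of all others. As $f_\nu\ge0$ on the orthant, we have $c_\nu>0$.

If $|Q|<t$, linear algebra over the field with two elements gives a sign vector $\sigma\in\{\pm1\}^t$, not all $+1$, with $\sigma^{\alpha_\nu}=1$ for all $\nu\in Q$. The point $u=(\sigma_ju^0_j)_j$ has a negative entry and satisfies $f_\nu(u)>0$ for all $\nu\in Q$.

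For small $\tau>0$, each $p_\nu(\tau u)$ is therefore positive or $O(\tau^{r+1})$. The corresponding point has distance at least $c\tau$ from $M$, with $c>0$. So (1.2) gives $\tau=O(\tau^{q(r+1)})$, which is false. This proves (4.1). □

### 4.2 Symmetric functions of increasing vectors

For the upper bound we need a classical fact, cf. [8, 16]: for $p\le d$,

$$\Gamma_p=\{z\in\mathbb R^d\mid e_1(z)\ge0,\dots,e_p(z)\ge0\}$$

is a convex cone, namely the closed hyperbolicity cone of $e_p$. It contains $\mathbb R^d_+$, so it is stable under increasing the entries of $z$. We put $\Gamma_p=\mathbb R^d$ for $p\le0$.

For a vector $z$ with entries in $(-\infty,\infty]$, let $u(z)$ be the number of its infinite entries and $\hat z$ the vector of its finite entries.

**Lemma 4.2.** *Let $z^1\le z^2\le\dots\le z^w$ componentwise in $(-\infty,\infty]^w$, and suppose*

$$e_{j-u(z^j)}(\hat z^j)\ge0\qquad\text{whenever } j>u(z^j).$$

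*Then $z^w\ge0$.* ◇

*Proof.* Say that $z$ has property $G_j$ if $\hat z\in\Gamma_{j-u(z)}$. This property is preserved when finite entries are increased to finite values. It is also preserved when an entry is raised to $\infty$. Indeed, if $(z',\lambda)\in\Gamma_p$ for all large $\lambda$, then $e_i(z')+\lambda e_{i-1}(z')\ge0$ for $1\le i\le p$, so $z'\in\Gamma_{p-1}$.

Property $G_0$ always holds. If $z^{j-1}$ has $G_{j-1}$, then so has $z^j$, and the hypothesis upgrades this to $G_j$. Hence $z^w$ has $G_w$, i.e., all elementary symmetric functions of $\hat z^w$ are nonnegative. The polynomial $\prod_l(\lambda+\hat z^w_l)$ thus has no positive root. □

### 4.3 The construction

We regard $y\in\mathbb R^m$ as the variable now. Fix $r\ge1$ and $0<q<1/r$. Choose an integer $\Lambda$ so large that $\varepsilon=2k/\Lambda$ satisfies

$$\varepsilon<1,\qquad r+(r+m)\varepsilon<1/q. \tag{4.2}$$

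For integers $\alpha\ge1$, $a\ge0$ and $1\le l\le m$ put

$$E_\alpha=2\Lambda^\alpha,\qquad H^\alpha_{l,a}(y)=\sum_{\substack{A\subset\{1,\dots,l-1\}\\|A|<a}}\ \prod_{j<l,\ j\notin A}y_j^{E_\alpha}.$$

Thus $H^\alpha_{l,0}=0$, and $H^\alpha_{l,a}(y)=0$ exactly when at least $a$ of the entries before $y_l$ vanish.

For $i=1,\dots,\lceil k/r\rceil$ and $s=1,\dots,k-(i-1)r$ define

$$Y^{i,s}_l=H^{k+2i}_{l,\,ir}\;y_l+H^{k+2i-1}_{l,\,(i-1)r}+y_l^{E_s},\qquad P_{i,s}=e_{m-s+1}\big(Y^{i,s}_1,\dots,Y^{i,s}_m\big). \tag{4.3}$$

These are $N_r(k)$ polynomials $P_{i,s}$ with nonnegative coefficients.

To see the idea, list the active constraints by increasing index. The $i$-th family is responsible for those in positions $(i-1)r+1,\dots,ir$. The second summand of $Y^{i,s}_l$ makes the earlier ones look inactive, and the factor of $y_l$ flattens the later ones. So at most $r$ active constraints enter to first order. The widely separated exponents control the regions in which it is unclear whether a constraint should count as active.

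**Theorem 4.3.** *Let $k\le m$ and $\kappa\in(0,1)$. There is $\delta_0>0$ such that*

$$\min_{i,s}P_{i,s}(y)\le-\delta^{1/q}$$

*whenever $y\in[-1,1]^m$ has at most $k$ entries smaller than $\kappa$ and $\delta:=-\min_jy_j$ lies in $(0,\delta_0]$.* ◇

*Proof.* Otherwise there is a sequence of such points $y$ with $\delta\downarrow0$ and

$$P_{i,s}(y)>-\delta^{1/q}\qquad\text{for all } i,s. \tag{4.4}$$

We omit the sequence index. The notation $f\gtrsim g$ means $f\ge cg$ for some $c>0$ and all sufficiently small $\delta$ in the sequence.

*Step 1: scales.* For $1\le\alpha\le k+2\lceil k/r\rceil+1$ put

$$J_\alpha=\{j\mid y_j\le\delta^{\Lambda^{-\alpha}}\},\qquad n_\alpha(l)=|\{j\in J_\alpha\mid j<l\}| .$$

The sets $J_\alpha$ increase with $\alpha$, and they have at most $k$ elements for small $\delta$. Passing to a subsequence, we may assume that they are constant and that $y_{l_0}=-\delta$ for a fixed index $l_0$. Since $y_j\ge-\delta$ for all $j$, we have

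$$y_j^{E_\alpha}\le\delta^2\ \text{ if } j\in J_\alpha,\qquad y_j^{E_\alpha}\ge\delta^{2/\Lambda}\ \text{ if } j\notin J_{\alpha+1}. \tag{4.5}$$

Moreover $0\le H^\alpha_{l,a}\le2^m$, and

$$H^\alpha_{l,a}=O(\delta^2)\ \text{ if } n_\alpha(l)\ge a,\qquad H^\alpha_{l,a}\gtrsim\delta^\varepsilon\ \text{ if } n_{\alpha+1}(l)<a. \tag{4.6}$$

In the first case, each product in $H^\alpha_{l,a}$ has a factor from $J_\alpha$. In the second, take the product with $A=\{j\in J_{\alpha+1}\mid j<l\}$. Each of its factors is at least $\delta^{2/\Lambda}$, and all but $k$ of them are at least $\kappa^{E_\alpha}$.

*Step 2: choice of the family.* Let $i\ge1$ be the least integer with $n_{k+2i+1}(l_0)<ir$. As $l_0$ belongs to every $J_\alpha$, we have $n_\alpha(l_0)\le k-1$, so $i\le\lceil k/r\rceil$. By minimality,

$$(i-1)r\le n_{k+2i-1}(l_0)\le n_{k+2i}(l_0)\le n_{k+2i+1}(l_0)<ir. \tag{4.7}$$

Write $Y^s=Y^{i,s}$ and $K=k-(i-1)r$, and define

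$$W=\{l\in J_{k+2i}\mid(i-1)r\le n_{k+2i}(l)<ir\},\qquad T=\{l\in J_{k+2i}\mid n_{k+2i}(l)\ge ir\}.$$

Then $l_0\in W$, $w:=|W|\le r$ and $w+|T|\le K$. For $1\le s\le K$ we claim

$$Y^s_l\gtrsim\delta^\varepsilon\qquad\text{for } l\notin W\cup T, \tag{4.8}$$

$$Y^s_l=y_l^{E_s}+O(\delta^2)\qquad\text{for } l\in T, \tag{4.9}$$

$$-Y^s_{l_0}\gtrsim\delta^{1+\varepsilon}. \tag{4.10}$$

For (4.8), suppose first $l\notin J_{k+2i}$. Then $y_l>0$ and $l\notin J_{s+1}$, so (4.5) applies to the third summand in (4.3). Otherwise $n_{k+2i}(l)<(i-1)r$. Then the second summand is $\gtrsim\delta^\varepsilon$ by (4.6), while the first is at least $-2^m\delta$.

By (4.6) and (4.7), the second summand is $O(\delta^2)$ for all $l\ge l_0$, in particular for $l\in T$. By (4.6), the factor of $y_l$ is $O(\delta^2)$ for $l\in T$, and it is $\gtrsim\delta^\varepsilon$ for $l=l_0$. Together with $y_{l_0}^{E_s}\le\delta^2$, this gives (4.9) and (4.10).

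*Step 3: choice of the polynomials within the family.* Let $b_s=|T\cap J_s|$, which is nondecreasing in $s$. For $j=1,\dots,w$ let $s_j$ be the least $s\ge1$ with

$$b_{s+1}+w-j\le s-1 .$$

Then $s_j\le|T|+w-j+1\le K$ and $s_1\ge\dots\ge s_w$. For $s=s_j$ we also have $b_s+w-j\ge s-1$. This follows from minimality if $s>1$, and it is trivial if $s=1$. Hence

$$b_s=b_{s+1},\qquad s-1=b_s+w-j\qquad(s=s_j). \tag{4.11}$$

By (4.5), (4.8), (4.9) and (4.11), the entries of $Y^{s_j}$ outside $W$ are of two kinds only. Exactly $b_{s_j}$ of them are $O(\delta^2)$. The others are $\gtrsim\delta^\varepsilon$, and we call their index set $C_j$. The degree of the symmetric function in $P_{i,s_j}$ is

$$m-s_j+1=|C_j|+j. \tag{4.12}$$

*Step 4: passage to the limit.* Put $\mu=-\min_{l\in W}Y^1_l$. By (4.10),

$$\delta^{1+\varepsilon}\lesssim\mu\le2^m\delta .$$

The vectors $Y^s$ are nonincreasing in $s$, since $|y_l|\le1$. If $Y^s_l<0$, then $y_l<0$ and therefore $Y^1_l-Y^s_l\le\delta^2=o(\mu)$. After passing to a further subsequence, the limits

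$$z^j=\lim\ \big(Y^{s_j}_l/\mu\big)_{l\in W}\in[-1,\infty]^W$$

exist. They satisfy $z^1\le\dots\le z^w$, and $z^w$ has an entry equal to $-1$.

Let $j>u(z^j)$. Outside $W$, the entries of $Y^{s_j}/\mu$ tend to $\infty$ on $C_j$ and to 0 elsewhere. In the symmetric function, we factor out all entries that tend to $\infty$. By (4.12), this gives

$$P_{i,s_j}=\Theta_j\,\big(e_{j-u(z^j)}(\hat z^j)+o(1)\big),\qquad\Theta_j=\mu^j\prod_{l\in C_j}Y^{s_j}_l\prod_{l\in W,\ z^j_l=\infty}\frac{Y^{s_j}_l}{\mu}.$$

Since $j\le r$, we have $\Theta_j\gtrsim\delta^{r(1+\varepsilon)+m\varepsilon}$. So $\delta^{1/q}/\Theta_j\to0$ by (4.2), and (4.4) yields $e_{j-u(z^j)}(\hat z^j)\ge0$.

Lemma 4.2 now gives $z^w\ge0$, a contradiction. □

### 4.4 The exact number

**Theorem 4.4.** *Let $k\ge2$ and $r\ge1$ be integers.*

*(i) If a compact set has a calm polynomial description of overlap at most $k$, then for every $q\in(0,\frac1r)$ it has a description of order $q$ by $N_r(k)$ polynomials.*

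*(ii) There is a convex body in $\mathbb R^k$, described by polynomials with LICQ, such that each of its polynomial descriptions of order $q>\frac1{r+1}$ has at least $N_r(k)$ functions.*

*(iii) In some higher dimension there is a compact set, described by quadratic polynomials with LICQ and overlap $k$, for which the same lower bound holds for all analytic descriptions.*

*Hence, for $\frac1{r+1}<q<\frac1r$, the worst-case number of polynomial inequalities is exactly $N_r(k)$.* ◇

**Comments:**

(i) For $k=6$ and $r=1,\dots,6$, the numbers are $21,12,9,8,7,6$. In general, $N_r(k)=k$ for $r\ge k$, the number of symmetric functions used in [2], and $N_1(k)=k(k+1)/2$.

(ii) Given $N\ge k$, let $r$ be the least integer with $N_r(k)\le N$. Then $1/r$ is the supremum of the orders that $N$ polynomials can guarantee for all calm polynomial systems of overlap at most $k$. For $r=1$ it is not attained, by Theorem 3.2.

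(iii) For $q=1/r$, $r\ge2$, the worst-case number lies between $N_r(k)$ and $N_{r-1}(k)$. These bounds agree for $r>k$. For $2\le r\le k$ we do not determine the value.

(iv) The polynomials (4.3) depend only on $k,m,r,q$. So part (i) also holds for continuous constraints, with polynomials in the $y_j$ as new functions. We have not tried to keep their degrees small.

*Proof.* (i) Let (1.1) be the given description. We may assume $k\le m$, since $N_r$ is increasing in $k$. After multiplying the $y_j$ by a positive constant, we have $|y_j|\le1$ and (2.1) on a neighborhood of $M$.

Put $h_{i,s}(x)=P_{i,s}(y(x))$. These polynomials are nonnegative on $M$. Near $M$ we have $\delta_y\le\delta_0$, so Theorem 4.3 gives $\delta_h\ge\delta_y^{1/q}$. Hence

$$\operatorname{dist}(x,M)\le L\,\delta_y(x)\le L\,\delta_h(x)^q .$$

(ii), (iii) Apply Theorem 4.1 to Examples 3 and 4 with $m\ge m_0$. □

Every simple $n$-polytope can be described by $n$ polynomials [3, 2]. For $n\ge4$, no bound depending on $n$ alone survives when calmness is required.

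**Corollary 4.5.** *(Polytopes)* *A simple polytope of dimension $n\ge2$ in $\mathbb R^n$ with $m$ facets has*

- *a calm description by $n$ functions of class $C^\infty$;*
- *for each $q<1$, a description of order $q$ by $n(n+1)/2$ polynomials;*
- *a calm description by at most $\lceil3n^2\ln m\rceil$ polynomials.*

*For $n\ge4$ and $m>n$, there is such a polytope for which every calm analytic description has at least $\log_2m$ functions.* ◇

*Proof.* The facet inequalities satisfy LICQ and have overlap $n$. So the upper bounds follow from Theorem 3.1, from Theorem 4.4(i) and comment (i), and from Theorem 3.2(i) with (3.2).

The polar of a cyclic $n$-polytope with $m$ vertices is simple, and for $n\ge4$ any two of its facets meet in a face of codimension 2, cf. [19]. Choosing $v_J$ in the relative interior of this face shows that the polytope is $(2,m)$-neighborly for analytic functions. Now apply Theorem 3.2(ii) and (3.2). □
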